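\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\fp}{\stackrel{p}{\rightarrow}}
\newcommand{\fd}{\stackrel{d}{\rightarrow}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1:}}

\begin{document}
\sloppy
\title[ARTFIMA time series with weak tempering]{Optimal estimation for ARTFIMA time series with stable innovations and arbitrarily weak tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Whittle estimator of an ARTFIMA model with $\alpha$-stable innovations has error of order $(\log n/n)^{1/\alpha}$ when the tempering parameter $\lambda>0$ is fixed. This paper finds the optimal rates for all $0<\alpha<2$, uniformly down to $\lambda=0$. They are $n^{-1/\alpha}$ for the memory and ARMA parameters and $n^{-1/\alpha}(\lambda+\log n/n)^{1/2}$ for $\lambda$. The logarithm is necessary for every non-integer memory parameter. Hence $\lambda$ can be estimated with vanishing relative error exactly when $\lambda\gg n^{-1/2-1/\alpha}\sqrt{\log n}$, a range that includes tempering horizons far longer than the sample. Under vanishing tempering, a studentized estimator of $\lambda$ is asymptotically standard normal.
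\end{abstract}

\maketitle

\section{Introduction}
The autoregressive tempered fractionally integrated moving average (ARTFIMA) model is built on the filter $(1-e^{-\lambda}B)^{-d}$, whose weights follow a power law up to lags of order $1/\lambda$. Its estimation under finite variance is treated in \cite{SMM}. Kabala and Sabzikar \cite{KS} considered innovations attracted to a symmetric $\alpha$-stable ($S\alpha S$) law. Following \cite{MGKA,KT}, they obtained consistency of the Whittle estimator and a limit law on the scale $(\log n/n)^{1/\alpha}$, for fixed $\lambda>0$ \cite[Theorems 4.6 and 4.7]{KS}. For AR and ARMA models, M-estimators and maximum likelihood are known to reach the smaller error $n^{-1/\alpha}$ \cite{DKL,Davis,ACD}.

Semi-long range dependence, however, corresponds to small $\lambda$. Partial sums with $\lambda=\lambda_n\to0$ were studied in \cite{SS,Yu}, and their limits do not see the tempering when $n\lambda_n\to0$. Regressions on heavy-tailed fractional arrays are treated in \cite{Kasparis}, and a test for tempering in a Gaussian model is given in \cite{BDS}. The closest estimation results we know are those of Knight \cite{Knight} and Chan, Peng and Qi \cite{CPQ}. They obtain error $n^{-1/2-1/\alpha}$ for robust estimators in an AR(1) model at or near the unit root, which is the case of known $d=1$ and $\lambda=O(1/n)$.

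This paper solves the rate problem for unknown $d$, unknown ARMA coefficients and every strength of tempering. Put
\begin{equation}\label{rate}
\rho_n(\lambda)=n^{-1/\alpha}\Big(\lambda+\frac{\log n}{n}\Big)^{1/2},\qquad
\lambda_n^*=\rho_n(0)=\frac{\sqrt{\log n}}{n^{1/2+1/\alpha}}.
\end{equation}
We construct one estimator whose error is $O_p(\rho_n(\lambda))$ for $\lambda$ and $O_p(n^{-1/\alpha})$ for the other parameters, uniformly in $\lambda$. This improves the rate of \cite{KS} in every coordinate, and for small $\lambda$ the gain is a power of $n$. For stable innovations and non-integer $d$ we prove a matching lower bound. In particular, the AR(1) rate cannot be attained in a fractional model: there is a loss of exactly $\sqrt{\log n}$. We also obtain normal confidence intervals for small $\lambda$, and a test of ARFIMA against ARTFIMA.

Section \ref{sec:model} fixes the model and records two properties of its transfer function. Section \ref{sec:est} gives the estimator, its rate and the normal limit. Section \ref{sec:opt} gives the lower bound. Every proof is deferred to the appendix, Section \ref{proofs}.

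\section{The ARTFIMA model with stable innovations}\label{sec:model}
Let $B$ be the backward shift and $\Delta=1-B$. A sequence $(F_j)_{j\ge0}$ and its generating function $F(z)$ share one letter. Let $\Phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and $\Theta(z)=1+\sum_{j=1}^q\theta_jz^j$. The parameter is $\beta=(\eta,\lambda)$, where $\eta=(\phi_1,\dots,\phi_p,d,\theta_1,\dots,\theta_q)$, and the transfer function is
\[
A_\beta(z)=\frac{\Theta(z)}{\Phi(z)}(1-e^{-\lambda}z)^{-d}=\sum_{j\ge0}a_jz^j .
\]

{\bf Assumption 1:} The $Z_t$, $t\in\mathbb Z$, are i.i.d., and $n^{-1/\alpha}\sum_{t=1}^nZ_t$ has a nondegenerate $S\alpha S$ limit law, $0<\alpha<2$. A number $\alpha_0\in(0,1)$ with $\alpha_0<\alpha$ is known.

{\bf Assumption 2:} The parameter lies in a known compact set $K\subset\mathbb R^{p+q+1}\times[0,\Lambda]$, on which $\beta\mapsto A_\beta$ is injective. At each point of $K$, the polynomials $\Phi,\Theta$ are coprime, have degrees $p,q$, and have no zeros in $|z|\le1$. Moreover $d\,\Phi(e^\lambda)\Theta(e^\lambda)\ne0$.

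Both assumptions are in force throughout. The condition on the innovations is Assumption 4 of \cite{KS}. The condition $d\,\Phi(e^\lambda)\Theta(e^\lambda)\ne0$ is implicit there, since otherwise the matrix inverted in \cite[Theorem 4.7]{KS} is singular. Injectivity is automatic if $d\notin\mathbb Z$ on $K$, because $e^\lambda$ is then the only finite branch point of $A_\beta$, and $-d$ is the exponent there.

Fix an integer $D\ge\max_K|d|$ and put $r=D+\lceil1/\alpha_0\rceil$. Choose $R>1$ so that no $\Phi$ or $\Theta$ from $K$ vanishes in $|z|\le R^2$, and let
\[
\DD=\{z\ne1:|z|\le R,\ |\arg(z-1)|\ge\pi/3\}.
\]
Define $\DD'$ in the same way with $R^2$ and $\pi/6$. On both sets, uniformly in $0\le\lambda\le\Lambda$ and $L\ge1$,
\begin{equation}\label{geom}
|1-e^{-\lambda}z|\asymp\lambda+|1-z|,\qquad |1+L(1-z)|\asymp1+L|1-z|.
\end{equation}
Hence $|A_\beta(z)|^{\pm1}\le C|1-z|^{-D}$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $n$, on the point of $K$, or on the quantities $l,m,L,S$ below.

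The first lemma is the transfer principle of Flajolet and Odlyzko \cite{FO}, with the dependence on the order of differencing made explicit.

\begin{lemma}\label{transfer}
Let $F$ be analytic on $\DD$ and $|F(z)|\le\sum_ic_i|1-z|^{\gamma_i}$, a finite sum with $c_i\ge0$ and exponents in a fixed bounded set. Then for all $j,l\ge0$,
\[
|\Delta^lF_j|\le C^{l+1}\,l!\sum_ic_i(1+j)^{-\gamma_i-l-1}.
\]
\end{lemma}

In particular the coefficients of $\psi_\beta(z)=(1-z)^rA_\beta(z)$ satisfy
\begin{equation}\label{psi}
|\psi_j(\beta)|\le C(1+j)^{D-r-1},\qquad\text{where}\quad\sum_j(1+j)^{(D-r-1)\alpha_0}<\infty .
\end{equation}
So the series $W_t=\sum_{j\ge0}\psi_j(\beta)Z_{t-j}$ converges absolutely, even for $\lambda=0$.

\begin{defn}
For $\lambda>0$, the ARTFIMA$(p,d,\lambda,q)$ process is the stationary sequence $X_t=\sum_{j\ge0}a_jZ_{t-j}$. It satisfies $\Delta^rX=W$. For $\lambda=0$ we let $X$ be any solution of $\Delta^rX=W$, which covers stationary and integrated ARFIMA processes.
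\end{defn}

\begin{lemma}\label{ratio}
{\rm(a)} With $p_0=2(p+q+1)$, for all $\beta,\beta'\in K$,
\[
|\beta-\beta'|\le C\max_{1\le j\le p_0}|\psi_j(\beta)-\psi_j(\beta')|.
\]
{\rm(b)} Let $\eta,\eta'$ be components of points of $K$ with $\epsilon=|\eta-\eta'|\le1/8$, and let $\lambda,\mu\in[0,\Lambda]$. Put
\[
\RR=\frac{A_{(\eta,\lambda)}}{A_{(\eta',\mu)}},\qquad U_\lambda(z)=\frac{e^{-\lambda}z}{1-e^{-\lambda}z},\qquad x=\frac{|\mu-\lambda|}{\min(\lambda,\mu)+|1-z|}.
\]
Then on $\DD$,
\begin{align}
|\RR-1|&\le C\big(\epsilon|1-z|^{-1/4}+x\big)(1+x)^D,\label{R1}\\
|\RR-1-d'(\mu-\lambda)U_\lambda|&\le C\big(\epsilon|1-z|^{-1/4}+x^2\big)(1+x)^D.\label{R2}
\end{align}
\end{lemma}

\section{Parameter Estimation}\label{sec:est}
From now on the true parameter $\beta=\beta_n$ is an arbitrary sequence in $K$, so all stochastic bounds are uniform over $K$. We use $W_1,\dots,W_n$, that is, $n+r$ consecutive observations. Replacing $n$ by $n-r$ affects none of the statements. Minimizers are chosen measurably, and a ratio with zero denominator is set to zero.

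The first step reads the parameters from the response to one large innovation. Let $I=[n/2,3n/4]\cap\mathbb Z$. Let $\tau$ and $t^*$ be the first maximizers over $I$ of $|Z_t|$ and $|W_t|$ respectively. Define
\begin{gather*}
\hat\tau=\min\{t\ge t^*-\log n:\ |W_t|\ge|W_{t^*}|/\log n\},\\
\tilde\beta=(\tilde\eta,\tilde\lambda)=\arg\min_{\beta'\in K}\ \max_{1\le j\le p_0}\big|W_{\hat\tau+j}/W_{\hat\tau}-\psi_j(\beta')\big|.
\end{gather*}

\begin{lemma}\label{pilot}
We have $\PP(\hat\tau=\tau)\to1$, $W_\tau=Z_\tau+O_p(1)$ and $\tilde\beta-\beta=O_p(n^{-1/\alpha})$.
\end{lemma}

The second step improves $\tilde\lambda$. Write $y^+_t=y_t\mathbf 1_{t\ge1}$. For a trial value $\mu\in[0,\Lambda]$, the residuals are
\[
e(\mu)=\psi_{(\tilde\eta,\mu)}(B)^{-1}W^+ .
\]
A wrong $\mu$ leaves in them a slowly decaying step at time $\tau$, of height about $d(\mu-\lambda)Z_\tau$. This step is hidden by heavy-tailed noise, and by a smooth trend that comes from the unobserved past.

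We handle the noise with local medians, a device from robust nonparametric regression \cite{AH,BCZ}, modified here to reproduce polynomials. Put $\ell=2(r+D)$ and fix an odd integer $k\ge4/\alpha_0$. For a sequence $y$ and $0\le i<k$, interpolate $y$ at $t+i\ell,\dots,t+i\ell+\ell-1$ by a polynomial of degree less than $\ell$, and evaluate this polynomial at $t$. Let $M_t(y)$ be the median of the $k$ values. The sequence $\zeta_t=M_t(Z)$ is stationary and $k\ell$-dependent. It has finite variance, since $\PP(|\zeta_0|>x)=O(x^{-\alpha(k+1)/2})$.

We handle the trend with band-pass weights. Fix a smooth nonzero $\chi\ge0$ supported in $[1,2]$, and put $m=\lceil2\ell\log n\rceil$. For real $L\ge1$ define
\begin{gather*}
\varphi_l(x)=\int\chi(\xi)\xi^l\sin(x\xi)\,d\xi,\qquad \omega(x)=(1-64x^2/n^2)_+^m,\\
v_L(j)=L^{-1}\omega(j)\varphi_0(j/L),\qquad w_L=L^\ell(2-B-B^{-1})^{\ell/2}v_L .
\end{gather*}
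The sequence $w_L$ is odd and vanishes for $|j|>n/8+\ell$. Let
\begin{gather*}
T_L(\mu)=\sum_jw_L(j)M_{\hat\tau+j}(e(\mu)),\qquad J_L(\mu)=\sum_{j\ge1}w_L(j)e^{-\mu j},\\
L(\mu)=\max\{1,(\mu+c_*\log n/n)^{-1}\}.
\end{gather*}
Here $c_*$ is any sufficiently large constant. The required size depends only on $K$ and $\alpha_0$.

\begin{defn}
The estimator of $\beta$ is $(\tilde\eta,\hat\lambda)$, where $\hat\lambda$ minimizes over $[0,\Lambda]$ the continuous function
\[
Q(\mu)=|W_{\hat\tau}|\,|\mu-\tilde\lambda|+L(\mu)^{-1/2}\max_{1\le L\le L(\mu)}L|T_L(\mu)| .
\]
\end{defn}

\begin{lemma}\label{weights}
The following hold uniformly in $1\le L\le L(0)$.

{\rm(a)} $|w_L(j)|+L|\partial_Lw_L(j)|\le CL^{-1}(1+|j|/L)^{-3}$. As $n,L\to\infty$, the function $Lw_L(\lfloor L\,\cdot\rfloor)$ tends to $\varphi_\ell$ in $L^1$ and $L^2$, and eventually $J_L(\mu)\ge c$ for all $0\le\mu\le2/L$.

{\rm(b)} Uniformly over analytic $F$ with $|F(z)|\le(1+1/(L|1-z|))^\ell$ on $\DD$, we have $|L\sum_{j\ge0}w_L(j)F_j|\le C$ and
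\[
L\sum_jw_L(j)\big(F(B)Z^+\big)_{\tau+j}=Z_\tau\,L\sum_{j\ge0}w_L(j)F_j+o_p(n^{1/\alpha}).
\]
\end{lemma}

\begin{lemma}\label{expansion}
Fix $M>0$ and $\nu\in(\max(\alpha,4/3),2)$. Uniformly over $1\le L\le L(0)$ and $\mu\in[0,\Lambda]$ with $|\mu-\lambda|\le\min(Mn^{-1/\alpha},1/L)$,
\[
T_L(\mu)=N_L+\tilde dZ_\tau(\mu-\lambda)\big\{J_L(\lambda)+o_p(1)+O_p(L|\mu-\lambda|)\big\}+O_p(L^{-1/\nu}),
\]
where $N_L=\sum_{j\notin(-k\ell,0]}w_L(j)(\zeta_{\tau+j}-\EE\zeta_0)$.
\end{lemma}

\begin{theorem}\label{upper}
For every sequence $\beta_n=(\eta_n,\lambda_n)\in K$,
\[
\tilde\eta-\eta_n=O_p(n^{-1/\alpha}),\qquad
\hat\lambda-\lambda_n=O_p\bigg(n^{-1/\alpha}\Big(\lambda_n+\frac{\log n}n\Big)^{1/2}\bigg).
\]
\end{theorem}

One Newton step gives a pivotal limit. Put $\hat L=L(\hat\lambda)$ and $\hat J=\tilde dW_{\hat\tau}J_{\hat L}(\hat\lambda)$. With $Y_t=\Delta^\ell M_t(e(\hat\lambda))$, define
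\[
\check\lambda=\hat\lambda-\frac{T_{\hat L}(\hat\lambda)}{\hat J},\qquad
\hat\sigma^2=\bigg|\sum_{|j|\le(k+1)\ell}\frac{j^{2\ell}}{(2\ell)!}\,\frac1{|I|}\sum_{t\in I}Y_tY_{t+j}\bigg|,\qquad
\hat s=\frac{\hat\sigma\|w_{\hat L}\|_2}{|\hat J|}.
\]

\begin{theorem}\label{clt}
Let $\beta_n\in K$ and $\lambda_n\to0$, where $\lambda_n=0$ is allowed. Then
\[
(\check\lambda-\lambda_n)/\hat s\fd N(0,1),
\]
and both $\hat s/\rho_n(\lambda_n)$ and its reciprocal are bounded in probability.
\end{theorem}

\begin{rem}
The error for $\lambda$ is $n^{-1/\alpha}$ when $\lambda>0$ is fixed, $n^{-1/\alpha-\gamma/2}$ when $\lambda=n^{-\gamma}$ with $0<\gamma<1$, and $\lambda_n^*$ when $\lambda=O(\log n/n)$. By Theorem \ref{clt}, comparing $\check\lambda/\hat s$ with a normal quantile tests the ARFIMA hypothesis $\lambda=0$ at the correct asymptotic level, without knowledge of $\alpha$ or $d$. The power tends to one if $\lambda_n\to0$ and $\lambda_n/\lambda_n^*\to\infty$. Our optimality claim concerns rates only. The procedure uses a single large innovation, and we do not claim that its constants are efficient.
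\end{rem}

\section{Optimality of the rates}\label{sec:opt}
In this section we add the following condition.

{\bf Assumption 3:} The innovations are $S\alpha S$, and $d\notin\mathbb Z$ on $K$.

We may then write $Z_t=V_t^{1/2}G_t$, where the $G_t$ are standard normal, the $V_t$ are identically distributed positive $\alpha/2$-stable, and all are independent \cite[Proposition 1.3.1]{ST}. Let $\lambda>0$. Given $V$, the sample $(X_1,\dots,X_n)$ is Gaussian with an invertible covariance matrix $\Sigma$. For $y\in\mathbb R^n$ put $\|y\|_V=|\Sigma^{-1/2}y|$. This norm measures how visible a shift $y$ is. For a sequence $(f_t)_{t\ge-m}$ put
\[
[f]_{S,m}=\max_{0\le l\le m}\ \max_{0\le t\le n}\frac{S^l|\Delta^lf_t|}{l!}.
\]
In this section and its proofs, $m$ is a free integer parameter.

\begin{lemma}\label{past}
Let $H=d-1+1/\alpha$. There are constants $c_1>0$ and $C_1>1$ with the following property. Let $0<\lambda\le\log n/n$, and let $S\ge n$ and $D+1\le m\le c_1\log n$ be nonrandom. Then, simultaneously for all $f$,
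\[
\big\|(e^{-\lambda t}f_t)_{t=1}^n\big\|_V\le O_p(1)\,[f]_{S,m}\,C_1^m\big\{e^{2\lambda S}S^{-H}+(n/S)^mn^{1/2-d}\big\}.
\]
\end{lemma}

Let $P^n_\beta$ be the law of $(X_1,\dots,X_n)$, and put
\[
\mathfrak d_n(\beta,\beta')=n^{1/\alpha}|\eta'-\eta|+|\lambda'-\lambda|/\rho_n(\lambda).
\]

\begin{theorem}\label{lower}
Let $\beta_n,\beta_n'\in K$ with $\lambda_n^*\le\lambda_n\le\lambda_n'$. If $\mathfrak d_n(\beta_n,\beta_n')\to0$, then the total variation distance between $P^n_{\beta_n}$ and $P^n_{\beta_n'}$ tends to zero.
\end{theorem}

\begin{cor}\label{minimax}
{\rm(a)} Let $\lambda_n\ge\lambda_n^*$, and let $\beta_n$ converge to an interior point of $K$ relative to $\mathbb R^{p+q+1}\times[0,\infty)$. No estimator of $\lambda$ has error $o_p(\rho_n(\lambda_n))$ uniformly over $\{\beta\in K:\mathfrak d_n(\beta_n,\beta)\le1\}$. No estimator of a coordinate of $\eta$ has error $o_p(n^{-1/\alpha})$ uniformly over that set. This remains true when all other coordinates are known.

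{\rm(b)} Suppose that $K$ contains a segment $\{\eta\}\times[0,\lambda_1]$ with $\lambda_1>0$, and let $0<\underline\lambda_n\to0$. An estimator $\bar\lambda$ with $\bar\lambda/\lambda\fp1$ uniformly over $\{\beta\in K:\lambda\ge\underline\lambda_n\}$ exists if and only if
\[
\underline\lambda_n\,n^{1/2+1/\alpha}/\sqrt{\log n}\to\infty .
\]
\end{cor}

\begin{rem}
Lemma \ref{past} explains the logarithm. For non-integer $d$, large innovations before time $1$ generate a family of smooth trends of effective dimension of order $\log n$. These mask every feature of the sample that is wider than about $n/\log n$. The argument needs both $\alpha<2$ and $d\notin\mathbb Z$. In an AR(1) model the past contributes a single trend.
\end{rem}

\section{Appendix}\label{proofs}

\pf{Lemma \ref{transfer}}
Apply Cauchy's formula to $(1-z)^lF(z)$. The contour consists of an arc of $|z-1|=c/(1+j)$, the two boundary segments of $\DD$, and the outer arc. The estimate is linear in the bound on $F$, so consider one exponent $\gamma$. The small arc contributes at most $C(1+j)^{-\gamma-l-1}$. On the segments $|z|\ge e^{c'|z-1|}$, so they contribute at most
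\[
C(1+j)^{-\gamma-l-1}\int_c^\infty y^{\gamma+l}e^{-c'y}dy .
\]
The outer arc contributes at most $C(1+R)^lR^{-j}$. The inequality $y^l\le l!\,a^{-l}e^{ay}$, with a small fixed $a>0$, bounds the last two terms as required. \hfill$\Box$

\pf{Lemma \ref{ratio}}
(a) The vector $(\psi_1,\dots,\psi_{p_0})$ and the first $p_0$ Taylor coefficients of $\partial_z\log A_\beta$ are polynomial functions of each other. The function $\partial_z\log A_\beta$ is a proper fraction with denominator $\Phi\Theta(1-e^{-\lambda}z)$, of degree $p_0/2$. A difference of two such fractions has a numerator of degree less than $p_0$, and so does a directional derivative in $\beta$. Either one vanishes identically if its first $p_0$ coefficients vanish.

Hence $\beta\mapsto(\psi_1,\dots,\psi_{p_0})$ is injective on $K$, and a vector $\dot\beta$ in the kernel of its differential satisfies
\[
\dot\Theta/\Theta-\dot\Phi/\Phi-\dot d\log(1-e^{-\lambda}z)-d\dot\lambda U_\lambda=0 .
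\]
The logarithmic singularity forces $\dot d=0$. The pole at $e^\lambda$ then forces $\dot\lambda=0$. Thus $\dot\Theta\Phi=\dot\Phi\Theta$, so $\Phi$ divides $\dot\Phi$. As $\deg\dot\Phi\le p$ and $\dot\Phi(0)=0$, we get $\dot\Phi=\dot\Theta=0$. A smooth immersion that is injective on a compact set has a Lipschitz inverse there.

(b) Write $\RR=\RR_1\RR_2$, where $\RR_1=A_{(\eta,\lambda)}/A_{(\eta',\lambda)}$ and $\RR_2=(1-e^{-\mu}z)^{d'}(1-e^{-\lambda}z)^{-d'}$. By \eqref{geom}, $|\log(1-e^{-\lambda}z)|\le C+\log^+(1/|1-z|)$. With $|e^u-1|\le|u|e^{|u|}$ this gives $|\RR_1-1|\le C\epsilon|1-z|^{-1/4}$.

Next, $|\RR_2|\le C(1+x)^D$ by \eqref{geom}, and this bound persists when $\mu$ is moved towards $\lambda$. Also $\partial_\mu\RR_2=d'U_\mu\RR_2$, $\partial_\mu U_\mu=-U_\mu(1+U_\mu)$ and $|U_\mu|\le C/(\mu+|1-z|)$. Taylor's formula in $\mu$, to first and second order, gives \eqref{R1} and \eqref{R2}. \hfill$\Box$

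\medskip
We shall use standard consequences of Assumption 1; see \cite{Res87,Res07}. The tail $\PP(|Z_0|>x)$ is asymptotic to a positive multiple of $x^{-\alpha}$. The maximal partial sum of $Z_1,\dots,Z_n$ is $O_p(n^{1/\alpha})$ in modulus, and so is their $\ell^\nu$ norm for $\nu>\alpha$. If $Z_{(2)}$ is the second largest $|Z_t|$ on $I$, then $n^{-1/\alpha}|Z_\tau|$ and $n^{-1/\alpha}(|Z_\tau|-Z_{(2)})$ have strictly positive limits in law. Finally, if $c_j\ge0$ and $\sum c_j^{\alpha_0}<\infty$, then \cite[Lemma 4.24]{Res87}
\begin{equation}\label{cline}
\PP\Big(\sum c_j|Z_j|>x\Big)\Big/\PP(|Z_0|>x)\to\sum c_j^\alpha\qquad(x\to\infty).
\end{equation}

Given $(\tau,Z_\tau)$, the other innovations are independent. Those in $I$ are conditioned to have modulus below $|Z_\tau|$, strictly so before $\tau$. If $|Z_\tau|\ge\varepsilon n^{1/\alpha}$, the conditioning event has probability bounded away from zero, and each single constraint fails with probability $O(1/n)$. This yields two principles.
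\begin{itemize}
\item[(P1)] An $O_p$ or $o_p$ bound for a function of $(Z_{s+j})_{j\ne0}$, valid uniformly over nonrandom $s\in I$, remains valid for $s=\tau$.
\item[(P2)] Put $j_n=n/\sqrt{\log n}$. The conditional law of $(Z_{\tau+j})_{0<|j|\le2j_n}$ given $(\tau,Z_\tau)$ is within $o_p(1)$ of the i.i.d.\ law in total variation.
\end{itemize}

\pf{Lemma \ref{pilot}}
Let $\psi^*=\max_j|\psi_j|\in[1,C]$, and fix $\varepsilon>0$. By \eqref{psi} and \eqref{cline} there is a $j_0$ with two properties. First, $|\psi_j|<1$ for $j>j_0$. Second, with probability at least $1-\varepsilon$ for large $n$, lags beyond $j_0$ contribute at most $\varepsilon n^{1/\alpha}$ to every $|W_t|$, $t\in I$.

With probability tending to one, the times in $[1,n]$ at which $|Z_t|>\varepsilon n^{1/\alpha}$ are more than $j_0$ away from each other and from the endpoints of $I$. On these events, and if $|Z_\tau|>\varepsilon n^{1/\alpha}$,
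\[
\max_{I\setminus[\tau,\tau+j_0]}|W_t|\le\psi^*Z_{(2)}+C\varepsilon n^{1/\alpha},\qquad
\max_{I\cap[\tau,\tau+j_0]}|W_t|\ge\psi^*|Z_\tau|-C\varepsilon n^{1/\alpha}.
\]
Letting $\varepsilon\downarrow0$ gives $\PP(\tau\le t^*\le\tau+\log n)\to1$.

Put $\psi_j=0$ for $j<0$. By \eqref{psi} and (P1), $W_{\tau+j}-\psi_jZ_\tau$ is $O_p(1)$ for fixed $j$, and is $O_p((\log n)^{1/\alpha_0})$ uniformly in $|j|\le\log n$. So with probability tending to one, the threshold $|W_{t^*}|/\log n$ lies below $|W_\tau|$ and above all $|W_t|$ with $\tau-\log n\le t<\tau$. Then $\hat\tau=\tau$. Finally $W_{\tau+j}/W_\tau=\psi_j+O_p(n^{-1/\alpha})$, and Lemma \ref{ratio}(a) applies. \hfill$\Box$

\pf{Lemma \ref{weights}}
(a) Leibniz's rule for $(1-x)^m(1+x)^m$ gives
\begin{equation}\label{window}
\|\omega^{(l)}\|_\infty\le(32m/n)^l,\qquad 0\le l\le m .
\end{equation}
Take $c_*\ge96\ell$, so that $32mL/n\le1$. Since $\varphi_0$ is a Schwartz function, for each fixed $l$,
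\begin{equation}\label{vL}
L^l|\Delta^lv_L(j)|+L^{l+1}|\Delta^l\partial_Lv_L(j)|\le C_lL^{-1}(1+|j|/L)^{-3}.
\end{equation}
This proves the first claim. As $mL^2/n^2\to0$, the function $\omega(L\,\cdot)$ tends to $1$ locally uniformly, together with each derivative of fixed order. So $Lw_L(\lfloor Lx\rfloor)\to(-1)^{\ell/2}\varphi_0^{(\ell)}(x)=\varphi_\ell(x)$, and the convergence is dominated. Uniformly in $y=\mu L\in[0,2]$, it follows that
\[
J_L(\mu)+o(1)=\int_0^\infty\varphi_\ell(x)e^{-yx}dx=\int\frac{\chi(\xi)\xi^{\ell+1}}{\xi^2+y^2}\,d\xi\ge2c .
\]

(b) Put
\[
E(z)=\frac{(L(1-z))^{\ell+1}F(z)}{(1+L(1-z))^{\ell+2}}.
\]
By \eqref{geom}, $|E(z)|\le C(L|1-z|)^{\pm1/2}$ for both signs. Lemma \ref{transfer} gives $|E_j|\le CL^{\pm1/2}(1+j)^{-1\mp1/2}$. Therefore $\sum|E_j|(1+j/L)^{1/4}\le C$, and $\sum E_j=0$ by Abel's theorem.

Let $y$ vanish for $t\le0$, and let $\bar y=\Delta^{-1}y$ be its partial sums. Then $L^{\ell+1}\Delta^\ell F(B)y=(1+L\Delta)^{\ell+2}E(B)\bar y$. Sum by parts, first moving the differences in $w_L$ onto $F(B)y$ and then moving $(1+L\Delta)^{\ell+2}$ onto $v_L$. By \eqref{vL} we obtain
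\[
L\sum_jw_L(j)(F(B)y)_{\tau+j}=\sum_j\kappa_j(\bar y_{\tau+j}-\bar y_\tau),\qquad \sum_j|\kappa_j|(1+|j|/L)^{1/4}\le C .
\]
Here $\kappa$ does not depend on $y$, sums to zero, and vanishes for $j>n/4$.

Taking $y=\mathbf 1_{\{\tau\}}$ gives the first bound. Now let $y$ be $Z^+$ with $Z_\tau$ replaced by zero. By (P1), the terms with $|j|\le j_n$ contribute $O_p(j_n^{1/\alpha})$. The others contribute $(L/j_n)^{1/4}O_p(n^{1/\alpha})$. Both are $o_p(n^{1/\alpha})$, and the random factors do not depend on $F$ or $L$. \hfill$\Box$

\pf{Lemma \ref{expansion}}
Work on the event $\hat\tau=\tau$. Put $\delta=\mu-\lambda$, $\epsilon=|\tilde\eta-\eta|=O_p(n^{-1/\alpha})$ and $\RR=A_\beta/A_{(\tilde\eta,\mu)}$. Then
\[
e(\mu)=Z^++u,\qquad u=(\RR(B)-1)Z^++g,
\]
where
\[
g(z)=\frac1{\psi_{(\tilde\eta,\mu)}(z)}\sum_{s\ge0}Z_{-s}\sum_{t\ge1}\psi_{t+s}(\beta)z^t .
\]

{\it Step 1: the unobserved past.} For $|z|<1$ the inner sum equals
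\[
\frac1{2\pi i}\int_{\partial\DD'}\frac{\psi_\beta(z')}{(z')^{s+1}}\,\frac{z}{z'-z}\,dz' .
\]
This formula continues it analytically to $\DD$. There $|z'-z|\ge c|1-z|$, so it is bounded by $C|1-z|^{-1}(1+s)^{D-r-1}$. The variable $\Xi=\sum_s(1+s)^{D-r-1}|Z_{-s}|$ is finite by \eqref{psi}, and $|g(z)|\le C\Xi|1-z|^{-r-D-1}$. Lemma \ref{transfer} gives
\begin{equation}\label{g}
|\Delta^lg_t|\le\Xi\,C^{l+1}l!\,n^{r+D-l},\qquad n/4\le t\le n,\quad l\ge0 .
\end{equation}

Put $y_j=\omega(j)\Delta^\ell g_{\tau+j+\ell/2}$. By \eqref{window}, \eqref{g} and the discrete Leibniz rule, $\|\Delta^my\|_1\le C\Xi n^{r+D+1}(C_0m/n)^m$, where $C_0$ depends only on $K$ and $\alpha_0$. On the support of $\chi(L\,\cdot)$ we have $|1-e^{i\xi}|\ge1/(2L)$. Hence
\[
\Big|\sum_jw_L(j)g_{\tau+j}\Big|=L^\ell\Big|\int\chi(L\xi)\sum_jy_j\sin(j\xi)\,d\xi\Big|\le CL^\ell(2L)^m\|\Delta^my\|_1 .
\]
Take $c_*\ge6e\ell C_0$, so that $2C_0Lm/n\le1/e$. The right side is then at most $C\Xi n^{\ell+r+D+1-2\ell}=O_p(1/n)$.

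{\it Step 2: the medians.} By \eqref{R1}, $|(1-z)^\ell(\RR-1)|\le C(\epsilon+|\delta|)|1-z|$. By Lemma \ref{transfer} this filter has $\ell^1$ norm $O_p(n^{-1/\alpha})$. Young's inequality and \eqref{g} yield
\begin{equation}\label{unorm}
\sum_{n/4\le t\le n}|\Delta^\ell u_t|^\nu=O_p(1).
\end{equation}
Each of the $k$ extrapolations that define $M_t$ is linear, and is exact on polynomials of degree less than $\ell$. Applied to $u$, it therefore equals $u_t$ plus a fixed linear combination of $\ell$th differences. The median commutes with adding a constant and is Lipschitz for the maximum norm. So
\begin{equation}\label{median}
|M_t(Z+u)-\zeta_t-u_t|\le C\sum_{0\le i<k\ell}|\Delta^\ell u_{t+i}| .
\end{equation}
By H\"older's inequality, \eqref{unorm} and Lemma \ref{weights}(a), these errors contribute $O_p(L^{-1/\nu})$ to $T_L(\mu)$.

The variable $\zeta_{\tau+j}$ involves $Z_\tau$ only if $-k\ell<j\le0$. Its modulus is then bounded by the largest modulus of the $k-1$ extrapolations that do not involve $Z_\tau$, so it is $O_p(1)$ by (P1). Since $\sum_jw_L(j)=0$, we get $\sum_jw_L(j)\zeta_{\tau+j}=N_L+O_p(1/L)$.

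{\it Step 3: the signal.} Put $x'=1/(L|1-z|)$. We have $|U_\lambda|\le CLx'$. Since $L|\delta|\le1$, \eqref{R2} gives
\[
|\RR-1-\tilde d\delta U_\lambda|\le C(\epsilon L^{1/4}+L^2\delta^2)(1+x')^{D+2}.
\]
Apply Lemma \ref{weights}(b) to both functions. This gives
\[
\sum_jw_L(j)\big((\RR(B)-1)Z^+\big)_{\tau+j}=\tilde d\delta\{Z_\tau J_L(\lambda)+o_p(n^{1/\alpha})\}+O_p(L^{-3/4}+n^{1/\alpha}L\delta^2).
\]
As $|\tilde d|\ge c$ and $n^{1/\alpha}/|Z_\tau|=O_p(1)$, the three steps prove the lemma. \hfill$\Box$

\pf{Theorem \ref{upper}}
Suppose for a moment that $\tau$ is replaced by a nonrandom time. Finite dependence and Lemma \ref{weights}(a) then give
\begin{equation}\label{moments}
\EE N_L^2\le C/L,\qquad \EE(\partial_LN_L)^2\le C/L^3 .
\end{equation}
Integrating $|\partial_L(LN_L)|$ and using (P1), we obtain
\begin{equation}\label{noise}
\sup\big\{L|N_L|:1\le L\le\min(2L(\lambda),L(0))\big\}=O_p(L(\lambda)^{1/2}).
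\end{equation}
Lemmas \ref{pilot} and \ref{expansion} now show that $Q(\lambda)=O_p(1)$. Hence $Q(\hat\lambda)=O_p(1)$, and the first term of $Q$ gives $\delta:=\hat\lambda-\lambda=O_p(n^{-1/\alpha})$. This proves the theorem along subsequences on which $\lambda_n$ stays away from zero. We may therefore assume $\lambda_n\to0$.

Take $L=\min\{L(\hat\lambda),1/(|\delta|\log n)\}$. Then $L\fp\infty$ and $L|\delta|\le1/\log n$. With probability tending to one,
\[
\lambda L\le L/L(\lambda)\le L/L(\hat\lambda)+L|\delta|\le2,
\]
and so $J_L(\lambda)\ge c$. Combine Lemma \ref{expansion}, \eqref{noise} and $L|T_L(\hat\lambda)|\le Q(\hat\lambda)L(\hat\lambda)^{1/2}$ to get
\begin{equation}\label{key}
n^{1/\alpha}L|\delta|=O_p\big(L(\hat\lambda)^{1/2}+L(\lambda)^{1/2}\big).
\end{equation}
In particular $L|\delta|=O_p(n^{1/2-1/\alpha})=o_p(1/\log n)$, because $\alpha<2$. Thus $L=L(\hat\lambda)$ with probability tending to one, and $L(\hat\lambda)/L(\lambda)\fp1$. Now \eqref{key} reads $\delta=O_p(n^{-1/\alpha}L(\lambda)^{-1/2})=O_p(\rho_n(\lambda))$. The claim for $\tilde\eta$ is part of Lemma \ref{pilot}. \hfill$\Box$

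\pf{Theorem \ref{clt}}
Put $L=L(\lambda_n)\to\infty$. The previous proof gives $\hat L/L\fp1$, $L\delta\fp0$ and $Z_\tau\delta=O_p(L^{-1/2})$. Lemma \ref{weights}(a) gives $|J_{\hat L}(\hat\lambda)-J_{\hat L}(\lambda)|\le C\hat L|\delta|$. Integrating $|\partial_LN_L|$ over a nonrandom interval of length $o(L)$, we get $N_{\hat L}-N_L=o_p(L^{-1/2})$ from \eqref{moments} and (P1). Lemma \ref{expansion} therefore gives $T_{\hat L}(\hat\lambda)=N_L+\hat J\delta+o_p(L^{-1/2})$, that is,
\[
\hat J(\check\lambda-\lambda)=-N_L+o_p(L^{-1/2}).
\]

Let $\sigma^2=\sum_j{\rm Cov}(\zeta_0,\zeta_j)$. The terms of $N_L$ with $|j|>j_n$ sum to $o_p(L^{-1/2})$ by (P1). By (P2), the others may be treated as functions of i.i.d.\ innovations independent of $(\tau,Z_\tau)$. Approximate $\varphi_\ell$ in $L^2$ by step functions. Lemma \ref{weights}(a) and the central limit theorem for stationary finitely dependent sequences of finite variance \cite[Theorem 6.4.2]{BD} give
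\[
L^{1/2}N_L\fd N(0,\sigma^2\|\varphi_\ell\|_2^2),
\]
asymptotically independently of the sign of $Z_\tau$. Also $L^{1/2}\|w_{\hat L}\|_2\fp\|\varphi_\ell\|_2$. The modulus of $\hat J$ is of exact order $n^{1/\alpha}$ in probability, and its sign is that of $dZ_\tau$ with probability tending to one. It remains to show that $\hat\sigma\fp\sigma>0$.

By \eqref{unorm} and \eqref{median}, the sum of squares of $Y_t-\Delta^\ell\zeta_t$ over the times involved is $O_p(1)$. By the ergodic theorem, $|I|^{-1}\sum_IY_tY_{t+j}$ then converges in probability to the autocovariance $\gamma_j$ of $\Delta^\ell\zeta$. This autocovariance vanishes for $|j|>(k+1)\ell$. As $\xi\to0$,
\[
\sum_j\gamma_je^{ij\xi}=|1-e^{i\xi}|^{2\ell}(\sigma^2+O(\xi^2)).
\]
Since $\ell$ is even, the coefficient of $\xi^{2\ell}$ gives $\sum_jj^{2\ell}\gamma_j=(2\ell)!\,\sigma^2$. Thus $\hat\sigma\fp\sigma$.

Split time into blocks of a fixed length $T$. The centered conditional expectations of $\sum_{t\le n}\zeta_t$ given the innovations of different blocks are orthogonal projections onto orthogonal spaces. Hence $\sigma^2\ge\sigma_T^2/T$, where $\sigma_T^2$ is the variance of this projection for an interior block. Let $x$ be in the support of $Z_0$. With positive probability all innovations of the block are within $\varepsilon$ of $x$. On that event each $\zeta_t$ determined by the block is $x+O(\varepsilon)$. The at most $2k\ell$ terms that straddle its ends have bounded conditional means. So the projection equals $T(x-\EE\zeta_0+O(\varepsilon))+O(1)$. Taking two different $x$, a small $\varepsilon$ and a large $T$ shows that $\sigma_T^2>0$. \hfill$\Box$

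\medskip
For the remaining proofs let $\mathbf M=(a_{t-s}V_s^{1/2})_{1\le t\le n,\,s\le n}$, with $a_j=0$ for $j<0$. Then $\Sigma=\mathbf M\mathbf M^\top$, and $\mathbf U=\Sigma^{-1/2}\mathbf M$ has operator norm one. Consequently,
\begin{equation}\label{CM}
y_t=\sum_sa_{t-s}h_s\ \ (1\le t\le n)\qquad\Longrightarrow\qquad\|y\|_V^2\le\sum_sh_s^2/V_s .
\end{equation}
Recall that $\EE V_0^{-1}<\infty$, and that $\PP(V_0>x)\asymp x^{-\alpha/2}$ for $x\ge1$.

\pf{Lemma \ref{past}}
Cut $[S,2S]$ into $2m$ equal intervals. For $1\le i\le m$, let $s_i$ maximize $V_{-s}$ over the integers $s$ in the $2i$th interval. For fixed $x>0$ and large $n$,
\[
\PP\Big(\min_iV_{-s_i}\le x(S/m^2)^{2/\alpha}\Big)\le m\exp(-cmx^{-\alpha/2}).
\]
Hence $\max_iV_{-s_i}^{-1/2}=O_p((m^2/S)^{1/\alpha})$.

The sequence $\bar a_j=e^{\lambda j}a_j$ has generating function $(1-z)^{-d}G(z)$, where $G(z)=\Theta(e^\lambda z)/\Phi(e^\lambda z)$. We seek $h_1,\dots,h_m$ with
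\begin{equation}\label{system}
\sum_ih_i\Delta^l\bar a_{s_i}=\Delta^lf_0,\qquad0\le l<m .
\end{equation}
Apply Lemma \ref{transfer} to $(1-z)^{-d}(G(z)-G(1))$. For $s\in[S,2S]$ this gives
\[
\Delta^l\bar a_s=\frac{G(1)}{\Gamma(d-l)}\frac{\Gamma(s+d-l)}{\Gamma(s+1)}+O(C^{l+1}l!\,S^{d-l-2}).
\]
The ratio $\Gamma(s+d-l)/\Gamma(s+1)$ is $s^{d-l-1}(1+O(m^2/S))$. Since $d$ stays away from the integers, $C^{-l-1}l!\le1/|\Gamma(d-l)|\le C^{l+1}l!$. Multiply the $l$th equation by $\Gamma(d-l)S^l/G(1)$, and put $x_i=S/s_i\in[1/2,1]$. The system becomes
\[
\sum_i\big(x_i^l+O(C^m/S)\big)\,h_is_i^{d-1}=O(C^m[f]_{S,m}),\qquad 0\le l<m .
\]

We have $|x_i-x_j|\ge|i-j|/(8m)$. The rows of the inverse of the Vandermonde matrix $(x_i^l)$ are the coefficient vectors of the Lagrange polynomials. Their $\ell^1$ norms are therefore at most
\[
\frac{(16m)^{m-1}}{(i-1)!\,(m-i)!}\le\frac{(32m)^{m-1}}{(m-1)!}\le C^m .
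\]
If $c_1$ is small, a Neumann series solves \eqref{system}, and $\sum_i|h_i|\le C^mS^{1-d}[f]_{S,m}$.

Let $E_t=f_t-\sum_ih_i\bar a_{t+s_i}$. Lemma \ref{transfer} gives $|\Delta^mE_t|\le C^mm!\,S^{-m}[f]_{S,m}$ for $1\le t\le n$. By \eqref{system}, $E_t=0$ for $-m<t\le0$, so $\Delta^m(E^+)=(\Delta^mE)^+$. Thus $E^+=\bar a(B)h'$, where
\[
h'=G(B)^{-1}(1-B)^{d-m}(\Delta^mE)^+ .
\]
The coefficients of $1/G$ have bounded $\ell^1$ norm. Those of $(1-z)^{d-m}$ are positive, and the first $n$ of them sum to
\[
\frac{\Gamma(n+m-d)}{\Gamma(n)\Gamma(m-d+1)}\le\frac{C^mn^{m-d}}{m!}.
\]
Hence $|h'_s|\le C^m(n/S)^mn^{-d}[f]_{S,m}$ for $1\le s\le n$. Finally, for $1\le t\le n$,
\[
e^{-\lambda t}f_t=\sum_ie^{\lambda s_i}h_i\,a_{t+s_i}+\sum_{s=1}^ne^{-\lambda s}h'_s\,a_{t-s}.
\]
Apply \eqref{CM}, using $\sum_{s=1}^nV_s^{-1}=O_p(n)$ and $m^{2/\alpha}\le C^m$. \hfill$\Box$

\pf{Theorem \ref{lower}}
Put $\epsilon=|\eta'-\eta|=o(n^{-1/\alpha})$ and $\delta=\lambda'-\lambda=o(\rho_n(\lambda))$. Since $\lambda\ge\lambda_n^*$, we have $\rho_n(\lambda)\le2\lambda$, so $0\le\delta\le\lambda$ for large $n$. Let $b=A_{\beta'}-A_\beta$ and $F=b/A_\beta$. For $s\le n$ let $y^s=(b_{t-s})_{t=1}^n$. By \eqref{R1},
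\begin{equation}\label{Fcircle}
|F(e^{i\xi})|\le C\epsilon|\xi|^{-1/4}+C\delta/(\lambda+|\xi|),\qquad0<|\xi|\le\pi .
\end{equation}

{\it Step 1: reduction.} It suffices to prove
\begin{equation}\label{goal}
\sum_{s\le n}V_s\|y^s\|_V^2\fp0 .
\end{equation}
Indeed, the sum is the squared Hilbert--Schmidt norm of $\mathbf E=\Sigma^{-1/2}(\mathbf M'-\mathbf M)$, where primes refer to $\beta'$. Moreover
\[
\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mathbf I=\mathbf U\mathbf E^\top+\mathbf E\mathbf U^\top+\mathbf E\mathbf E^\top .
\]
So \eqref{goal} makes the Kullback--Leibler divergence of the two conditional Gaussian laws tend to zero in probability. Pinsker's inequality and integration over $V$ then prove the theorem.

We split each $y^s$ into pieces and use two bounds.
\begin{itemize}
\item[(B1)] Let $h\in\ell^2(\mathbb Z)$ be nonrandom. The pieces $((a*h)_{t-s})_t$, for $s$ in a nonrandom set of size $O(n)$, contribute $O_p(n^{2/\alpha}\|h\|_2^2)$ to \eqref{goal}.
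\item[(B2)] Suppose the pieces have norms at most $\Omega c_s$, with $\Omega=O_p(1)$ and nonrandom $c_s$. Then they contribute $O_p(\|c\|_\alpha^2)$, where $\|c\|_\alpha=(\sum c_s^\alpha)^{1/\alpha}$.
\end{itemize}
For (B1), the contribution is at most $\sum_s\sum_jh_j^2V_s/V_{s+j}$ by \eqref{CM}. Outside an event of probability $O(x^{-\alpha/2})$, all the numerators $V_s$ are at most $xn^{2/\alpha}$. Also $\EE[V_s\mathbf 1\{V_s\le xn^{2/\alpha}\}/V_{s+j}]\le C_xn^{2/\alpha-1}$ for every $j$, so Markov's inequality applies. Bound (B2) holds because $\sum c_s^2V_s$ has the law of $\|c\|_\alpha^2V_0$.

{\it Step 2: choice of constants.} Put $\varsigma=1/\alpha-1/2>0$, so that $-H=1/2-d-\varsigma$. Choose $0<c_2\le c_1$ with $c_2\log C_1\le\varsigma/3$. Let
\[
S_1=eC_1n,\qquad m_1=\lfloor c_2\log n\rfloor,\qquad\kappa=\min(c_2,\varsigma/3).
\]
Choose $c_0\in(0,1]$ with $4eC_1c_0\le\kappa/2$, and put $L=n/(c_0\log n)$. If $\lambda\le1/L$, Lemma \ref{past} gives
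\begin{equation}\label{cheap}
\|(e^{-\lambda t}f_t)\|_V\le O_p(1)\,n^{1/2-d-\kappa}[f]_{S_1,m_1}.
\end{equation}

{\it Step 3: the case $\lambda>1/L$.} By \eqref{Fcircle}, $\|F\|_2^2\le C(\epsilon^2+\delta^2/\lambda)=o(n^{-2/\alpha})$. Since $b=a*F$, (B1) handles $-Mn<s\le n$ for any fixed $M$.

Let $s=-u$ with $u\ge Mn\ge n$. The binomial series gives $|b_j|\le C(1+j)^{D+1}e^{-c\lambda j}$, and bounds the coefficients of $1/A_\beta$ by $C(1+j)^{D+1}$. Use \eqref{CM} with $h=A_\beta(B)^{-1}(y^s)^+$. This gives
\[
\|y^{-u}\|_V\le O_p(1)\,n^{D+3}u^{D+1}n^{-cc_0u/n}.
\]
For large $M$, the $\ell^\alpha$ norm of the nonrandom factor over $u\ge Mn$ tends to zero. So \eqref{goal} follows from (B2).

From now on $\lambda\le1/L$. Put $\bar\delta=\delta+\epsilon n^{-3/4}$. Then $\bar\delta=o(\lambda_n^*)$, and so
\[
o_n:=\bar\delta\,n^{1/2+1/\alpha-\kappa/2}(\log n)^{2D+1}\to0 .
\]
The function $\bar b(z)=b(e^\lambda z)$ is a difference of two transfer functions with tempering parameters $\delta$ and $0$. For large $n$ their polynomials are bounded away from zero on $\DD$, so the proof of \eqref{R1} applies to them. Using \eqref{geom}, \eqref{R1} and $\delta\le\lambda$, we get on $\DD$
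\begin{equation}\label{bbound}
|b(z)|+|\bar b(z)|\le C|1-z|^{-d}\Big(\frac{\epsilon}{|1-z|^{1/4}}+\frac{\delta}{|1-z|}\Big)\Big(1+\frac\lambda{|1-z|}\Big)^D .
\end{equation}

{\it Step 4: the times $-Mn<s\le n$, for any fixed $M$.} Let $\pi_0$ be a function whose Fourier transform is smooth, real, even, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put $\Pi(x)=L^{-1}\pi_0(x/L)$ and, with convolutions on $\mathbb Z$, write
\[
b=a*(F-\Pi*F)+\Pi*b .
\]
By Poisson summation, the Fourier series of $\Pi$ is bounded and equals $1$ for $|\xi|\le1/(2L)$. So \eqref{Fcircle} gives
\[
\|F-\Pi*F\|_2^2\le C(\epsilon^2+\delta^2L)=o(n^{-2/\alpha}),
\]
and (B1) handles the first piece. This is where the factor $\log n$ in $\rho_n$ enters.

For the second piece put $\tilde b=\Delta^{-D-1}b$. By \eqref{bbound} and Lemma \ref{transfer}, $|\tilde b_j|\le C\bar\delta(n+j)^{D+1+d}(1+\lambda j)^D$. We have $(\Pi*b)_{t-s}=e^{-\lambda t}f(t)$ for the entire function
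\[
f(z)=e^{\lambda z}\sum_{j\ge0}\tilde b_j\,(\Delta^{D+1}\Pi)(z-s-j).
\]
By the Paley--Wiener theorem, for every $N$,
\[
|\Delta^{D+1}\Pi(z)|\le C_NL^{-D-2}e^{|{\rm Im}\,z|/L}(1+|z|/L)^{-N}.
\]
Hence on the disk $|z|\le2S_1$,
\[
|f(z)|\le Ce^{4S_1/L}\,\bar\delta\,n^d(n/L)^{2D+1}\le C\bar\delta\,n^{d+\kappa/2}(\log n)^{2D+1}.
\]
By Cauchy's estimates on disks of radius $S_1$, the right side also bounds $[f]_{S_1,m_1}$. There are $O(n)$ values of $s$, so \eqref{cheap} and (B2) give a contribution $O_p(o_n^2)$.

{\it Step 5: the times $s=-u$ with $u\ge Mn$.} Here $y^s_t=e^{-\lambda t}f_t$ with $f_t=e^{-\lambda u}\bar b_{t+u}$. By \eqref{bbound} and Lemma \ref{transfer}, there is $C_2\ge1$ such that
\[
|\Delta^lf_t|\le C_2^{l+1}l!\,\bar\delta\,u^{d-l}e^{-\lambda u/2},\qquad 0\le t\le n\le u,\quad l\ge0 .
\]
Take $M=eC_1C_2$, so that $C_2S_1\le u$. Put $\kappa'=\kappa/(2D+2/\alpha)$. Let $l_0$ be the smallest nonnegative integer with $l_0\ge d+1/\alpha-\kappa'$. Split $f=(f-P)+P$, where
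\[
P_t=\sum_{l<l_0}\frac{t(t+1)\cdots(t+l-1)}{l!}\,\Delta^lf_0 .
\]
We shall use that, uniformly for $\gamma$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{gamma}
\big\|(u^{\gamma-1/\alpha}e^{-\lambda u/2})_{u\ge1}\big\|_\alpha\le C\lambda^{-\gamma}.
\end{equation}

The differences of $f-P$ of order below $l_0$ vanish at $0$, and those of higher order agree with those of $f$. Therefore
\[
[f-P]_{S_1,m_1}\le C\bar\delta\,n^{l_0}u^{d-l_0}e^{-\lambda u/2}\le C\bar\delta\,n^{d}(u/n)^{\kappa'-1/\alpha}e^{-\lambda u/2}.
\]
By \eqref{gamma}, the $\ell^\alpha$ norm of the right side is at most $C\bar\delta n^{d+1/\alpha}(n\lambda)^{-\kappa'}$. Since $\lambda\ge\lambda_n^*$, we have $(n\lambda)^{-\kappa'}\le n^{\kappa/2}$. So by \eqref{cheap} and (B2), the pieces $f-P$ contribute $O_p(o_n^2)$.

For any $S\ge n$ and any $m$, we have $[P]_{S,m}\le C\sum_{l<l_0}S^l|\Delta^lf_0|$. For $l<l_0$ we have $d+1/\alpha-l>\kappa'$. By \eqref{gamma}, the $\ell^\alpha$ norm of $[P]_{S,m}$ over $u$ is at most
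\begin{equation}\label{poly}
C\bar\delta\sum_{l<l_0}S^l\lambda^{l-d-1/\alpha}.
\end{equation}
If $\lambda\ge n^{-1-\kappa'}$, take $S=S_1$. Then \eqref{poly} is at most $C\bar\delta n^{d+1/\alpha+\kappa/2}$, and \eqref{cheap} again gives a contribution $O_p(o_n^2)$.

If $\lambda<n^{-1-\kappa'}$, take $S=1/\lambda$, which is at most $n^{1/2+1/\alpha}$. Fix $m\ge D+1$ so large that $n^{-\kappa'm+1/2-d}\le\lambda^H$. Lemma \ref{past} gives $\|(e^{-\lambda t}P_t)\|_V\le O_p(1)\lambda^H[P]_{S,m}$. Now \eqref{poly} is at most $C\bar\delta\lambda^{-H-1}$, so the contribution is $O_p(\bar\delta^2/\lambda^2)=o_p(1)$. This proves \eqref{goal} in all cases. \hfill$\Box$

\pf{Corollary \ref{minimax}}
(a) Let $r_n$ be the rate in question, and suppose an estimator has error $o_p(r_n)$ uniformly. Then there are $\varepsilon_n\downarrow0$ such that the error exceeds $\varepsilon_nr_n$ with probability tending to zero uniformly. Obtain $\beta_n'$ from $\beta_n$ by increasing the relevant coordinate by $3\varepsilon_nr_n$. The estimator separates $P^n_{\beta_n}$ from $P^n_{\beta_n'}$ with vanishing error probabilities. This contradicts Theorem \ref{lower}.

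(b) We have $\rho_n(\lambda)/\lambda\le n^{-1/\alpha}\lambda^{-1/2}+\lambda_n^*/\lambda$ and $n^{-2/\alpha}=o(\lambda_n^*)$. So if $\underline\lambda_n/\lambda_n^*\to\infty$, the estimator $\hat\lambda$ works by Theorem \ref{upper}.

Otherwise $\underline\lambda_n\le M\lambda_n^*$ along a subsequence, for some $M\ge1$. Suppose that $\bar\lambda$ exists. Choose $\varepsilon_n\downarrow0$ with $\PP(|\bar\lambda/\lambda-1|>\varepsilon_n)\to0$ uniformly. Then $\bar\lambda$ separates $\lambda_n=M\lambda_n^*$ from $\lambda_n'=(1+3\varepsilon_n)\lambda_n$. But $(\lambda_n'-\lambda_n)/\rho_n(\lambda_n)\le3M\varepsilon_n\to0$, which again contradicts Theorem \ref{lower}. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{ACD} B. Andrews, M. Calder, and R. A. Davis. Maximum likelihood estimation for $\alpha$-stable autoregressive processes. {\it Ann. Statist.}, 37, 2009.
\bibitem{AH} R. Averkamp and C. Houdr\'e. Wavelet thresholding for nonnecessarily Gaussian noise: functionality. {\it Ann. Statist.}, 33, 2005.
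\bibitem{BDS} B. C. Boniece, G. Didier, and F. Sabzikar. Tempered fractional Brownian motion: wavelet estimation, modeling and testing. arXiv:1808.04935.
\bibitem{BD} P. J. Brockwell and R. A. Davis. {\it Time Series: Theory and Methods}. Springer, second edition, 1991.
\bibitem{BCZ} L. D. Brown, T. T. Cai, and H. H. Zhou. Robust nonparametric estimation via wavelet median regression. {\it Ann. Statist.}, 36, 2008.
\bibitem{CPQ} N. H. Chan, L. Peng, and Y. Qi. Quantile inference for near-integrated autoregressive time series with infinite variance. {\it Statist. Sinica}, 16:15--28, 2006.
\bibitem{Davis} R. A. Davis. Gauss--Newton and M-estimation for ARMA processes with infinite variance. {\it Stochastic Process. Appl.}, 63, 1996.
\bibitem{DKL} R. A. Davis, K. Knight, and J. Liu. M-estimation for autoregressions with infinite variance. {\it Stochastic Process. Appl.}, 40, 1992.
\bibitem{FO} P. Flajolet and A. Odlyzko. Singularity analysis of generating functions. {\it SIAM J. Discrete Math.}, 3, 1990.
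\bibitem{KS} J. Kabala and F. Sabzikar. Statistical inference for ARTFIMA time series with stable innovations. arXiv:2103.07717, 2021.
\bibitem{Kasparis} I. Kasparis. Conventional inference under nonstationary heavy tailed fractional processes \& arrays. arXiv:2610.25237, 2026.
\bibitem{Knight} K. Knight. Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. {\it Canad. J. Statist.}, 17, 1989.
\bibitem{KT} P. S. Kokoszka and M. S. Taqqu. Parameter estimation for infinite variance fractional ARIMA. {\it Ann. Statist.}, 24, 1996.
\bibitem{MGKA} T. Mikosch, T. Gadrich, C. Kl\"uppelberg, and R. J. Adler. Parameter estimation for ARMA models with infinite variance innovations. {\it Ann. Statist.}, 23, 1995.
\bibitem{Res87} S. I. Resnick. {\it Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem{Res07} S. I. Resnick. {\it Heavy-Tail Phenomena}. Springer, 2007.
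\bibitem{SMM} F. Sabzikar, A. I. McLeod, and M. M. Meerschaert. Parameter estimation for ARTFIMA time series. {\it J. Statist. Plann. Inference}, 200, 2019.
\bibitem{SS} F. Sabzikar and D. Surgailis. Invariance principles for tempered fractionally integrated processes. {\it Stochastic Process. Appl.}, 128, 2018.
\bibitem{ST} G. Samorodnitsky and M. S. Taqqu. {\it Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.
\bibitem{Yu} Q. Yu. Limit theorems for tempered linear processes with innovations in the domain of attraction of a stable law. arXiv:2608.01674, 2026.
\end{thebibliography}
\end{document}
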